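# Exact Bayesian Prediction and Smoothing of the Extent in the Random Matrix Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Random matrix filters predict the extent of an object by a rule that turns one inverse Wishart density into another. We ask when such a rule is the exact prediction of some Markov model, and how many degrees of freedom it must then give up. Among rules that are homogeneous in the parameter matrix, those that can be exact are precisely the positive real matrix functions. We determine the asymptotically optimal fraction of degrees of freedom retained. It equals one if and only if the rule preserves volume up to a constant factor. For a planar object with an uncertain turn we obtain sharp thresholds. Averaging the rotated parameter matrices costs more than half of the degrees of freedom, however small the uncertainty. Rescaling the same average to preserve area lowers the cost to two degrees of freedom. For extents observed through scatter matrices, every exact rule has an exact closed form smoother for the mean and the Laplace transform of the inverse extent.

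## I. Introduction

In the random matrix model [2], [3], the elliptic extent of an object is a positive definite matrix with an inverse Wishart density. Granström and Bramstång [1] derived closed form prediction and smoothing expressions for this model, including the case where the extent is transformed by an uncertain matrix $M$, such as a rotation through an unknown angle. Their expressions are built from the expected transformed parameter matrix and its expected inverse.

These expressions start from a transition density and approximate the resulting integrals. This paper takes the opposite direction. We start from a prediction rule and ask whether there is any transition for which it is exact. The question also matters for smoothing. Särkkä and Hartikainen [7] postulate an inverse Wishart prediction rule, and identify the unknown transition density as the obstacle to a Rauch–Tung–Striebel (RTS) smoother.

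Write $\nu$ and $\nu'$ for the degrees of freedom before and after the prediction. The contributions are:

- A classification of the homogeneous rules that can be exact, in every dimension $d\ge2$, with a formula for the asymptotically smallest ratio $\nu/\nu'$.
- Sharp thresholds for planar rotations through a random angle $\theta$ with $0<|\mathbb E e^{2i\theta}|<1$. The arithmetic mean of the rotated parameter matrices is exact if and only if $\nu\ge2\nu'+1$. Its area preserving version is exact if and only if $\nu\ge\nu'+2$.
- An exact RTS recursion for the inverse extent given the scatter matrices, which does not require evaluating the transition.

Section II formulates the problem and Section III reviews earlier predictions. Sections IV and V treat general rules and uncertain transformations. Smoothing is treated in Section VI, an example in Section VII, and Section VIII concludes. The proofs are in the Appendix.

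**Table I: Notation**

| Symbol | Meaning |
|---|---|
| $\mathbb S,\ \mathbb S_+,\ \mathbb S_{++}$ | real symmetric, positive semi-definite, positive definite $d\times d$ matrices, $d\ge 2$ |
| $\mathbb T$ | the matrix right half-plane $\mathbb S_{++}+i\mathbb S$ |
| $\langle A,B\rangle$ | $\operatorname{tr}(AB)$ |
| $D\Psi(V),\ D\Psi(V)^*$ | derivative of $\Psi$ at $V$, and its adjoint |
| $\mathcal W(N,X)$ | Wishart law with $N$ degrees of freedom and mean $NX$ |
| $\mathcal{IW}(\nu,V)$ | law of $X$ when $X^{-1}\sim\mathcal W(\nu,V^{-1})$, $\nu>d-1$; the parameter $v$ of [1] is $\nu+d+1$ |
| $(x)_n$ | $x(x+1)\cdots(x+n-1)$ |

## II. Problem formulation

A *rule* is a map $\Psi:\mathbb S_{++}\to\mathbb S_{++}$ such that
$$\Psi(cV)=c\Psi(V),\qquad c>0. \tag{1}$$
This says that the prediction does not depend on the unit of length. No continuity is assumed.

Let $\nu,\nu'>d-1$. The rule is *$(\nu,\nu')$-exact* if there is a Markov kernel from $X_k$ to $X_{k+1}$ such that
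$$X_k\sim\mathcal{IW}(\nu,V)\ \Longrightarrow\ X_{k+1}\sim\mathcal{IW}(\nu',\Psi(V))\qquad\text{for all }V\in\mathbb S_{++}. \tag{2}$$
The kernel may depend on $\nu$, $\nu'$ and $\Psi$. It may not depend on $V$, which carries the measured values. Exactness is unchanged if $\Psi$ is replaced by $A\Psi A^{\mathsf T}$ with $A$ fixed and invertible. In particular, constant positive factors can be omitted.

The problem is to find the rules and the pairs $(\nu,\nu')$ for which (2) holds, and to derive the corresponding smoother.

## III. Review of extent prediction

The rule $\Psi(V)=V$ is exact for Uhlig's matrix beta transition [8]. Windle and Carvalho [9] extended that model and gave exact backward sampling. Bartlett, Renton and Wills [5] used a non-central inverse Wishart transition to obtain the exact prediction $AV(I+QV)^{-1}A^{\mathsf T}$ for a known $A$. For $Q\ne0$ this map is not homogeneous, and lies outside our classification.

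For a random invertible $M$, the predictions in [1], [4], [6] are approximations, as are the smoothers in [1], [10]. The prediction in [1] uses
$$\Psi_{\rm A}(V)=\mathbb E[MVM^{\mathsf T}],\qquad \Psi_{\rm H}(V)=\big(\mathbb E[(MVM^{\mathsf T})^{-1}]\big)^{-1}, \tag{3}$$
denoted there by $C_2$ and $C_1^{-1}$. We call these the arithmetic and harmonic rules. Throughout, the law of $M$ is taken as given.

In statistical terms, (2) compares two Wishart experiments in the sense of Blackwell [13]. We reduce it to a question of complete monotonicity on a cone, of the kind studied by Scott and Sokal [11]. Wei [12] recently proved by a saddle point estimate that large negative powers of hyperbolic polynomials are completely monotone. Lemma 3 below uses the same strategy for a class of non-polynomial functions. The sharp planar thresholds need different arguments.

## IV. Exact prediction rules

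A rule is *positive real* if it extends to a holomorphic map $\mathbb T\to\mathbb T$. For such a rule, define
$$\kappa(\Psi)=\sup_{V\in\mathbb S_{++},\ H\in\mathbb S\setminus\{0\}}\ \frac{\log|\det\Psi(V+iH)|-\log\det\Psi(V)}{\log|\det(V+iH)|-\log\det V}. \tag{4}$$
Similar ratios of logarithms of characteristic functions govern exact conversion rates in the resource theory of asymmetry [14]. A rule is *volume preserving* if $\det\Psi(V)/\det V$ is constant.

**Theorem 1.** Let $\Psi$ be a rule.

(a) If (2) holds with $\nu'$ replaced by a function satisfying $\nu'(cV)=\nu'(V)$ for $c>0$, then that function is constant. The kernel in (2) is unique up to a null set.

(b) $\Psi$ is $(\nu,\nu')$-exact for some pair $(\nu,\nu')$ if and only if it is positive real.

(c) Let $\Psi$ be positive real, and put $\kappa=\kappa(\Psi)$. Then $1\le\kappa\le d$, and exactness requires $\nu\ge\kappa\nu'$. For every $\varepsilon>0$ there is a constant $c(d,\varepsilon)$ such that $\Psi$ is exact whenever
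$$\nu\ge(\kappa+\varepsilon)\nu'+c(d,\varepsilon).$$

(d) A positive real rule has $\kappa=1$ if and only if it is volume preserving. It is then exact whenever $\nu\ge\nu'+c_d$, where $c_d$ depends only on $d$. For $d=2$, it is exact whenever $\nu\ge\nu'+2$. $\square$

The proof is in Appendix B.

Thus an exact rule can retain a fraction of the degrees of freedom arbitrarily close to one only if it preserves volume. Nonlinear rules of this kind exist in every dimension. A weighted geometric mean of two matrices is an average of their weighted harmonic means [15], and its determinant is the weighted geometric mean of their determinants. Hence every iterated geometric mean of $M_1VM_1^{\mathsf T},\dots,M_nVM_n^{\mathsf T}$, with $M_j$ invertible, is positive real and volume preserving.

## V. Prediction with an uncertain transformation

### A. General dimension

**Theorem 2.** Let $M$ be a random invertible matrix with $\mathbb E\|M\|^2<\infty$, and let
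$$r=\max_{u\in\mathbb R^d}\operatorname{rank}\mathbb E[Muu^{\mathsf T}M^{\mathsf T}].$$
Then $\kappa(\Psi_{\rm A})=r$. The arithmetic rule is exact if $\nu\ge r\nu'+c_d$, and only if $\nu\ge r\nu'$. $\square$

The proof is in Appendix C. The integer $r$ depends only on the support of $M$, so concentrating the law of $M$ without changing its support does not reduce it.

### B. Planar rotations

Let $d=2$, and let $M$ be the rotation through a random angle $\theta$. The matrices in (3) are then proportional, and their geometric mean is
$$\Psi_{\rm G}(V)=\sqrt{\frac{\det V}{\det\Psi_{\rm A}(V)}}\ \Psi_{\rm A}(V). \tag{5}$$
This rule preserves area. The three rules predict the same orientation and the same ratio of axes.

**Theorem 3.** Let $d=2$, and suppose that $\varrho=|\mathbb E e^{2i\theta}|$ satisfies $0<\varrho<1$.

(a) $\Psi_{\rm A}$ is exact if and only if $\nu\ge2\nu'+1$.

(b) $\Psi_{\rm H}$ is exact only if $\nu\ge2\nu'$. For $\nu'\ge5$ this condition is also sufficient.

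(c) $\Psi_{\rm G}$ is exact if and only if $\nu\ge\nu'+2$. $\square$

The proof is in Appendix D. None of the thresholds depends on $\varrho$. Part (c) shows that the constant two in Theorem 1(d) cannot be lowered.

## VI. Smoothing

### A. Assumptions and modelling

**Assumption 1.** The data are matrices $Z_k\sim\mathcal W(N_k,X_k)$, $k=1,\dots,K$, which are independent given the extents. The integers $N_k\ge0$ are given. $\square$

The centred scatter matrix of $N_k+1$ independent Gaussian detections with covariance $X_k$ has this law, wherever the object is. The information about the extent that is carried by the centroid is not used.

**Assumption 2.** The extents form a Markov chain with $X_1\sim\mathcal{IW}(\nu_{1|0},V_{1|0})$. Its $k$th transition makes a rule $\Psi_k$ $(\nu_{k|k},\nu_{k+1|k})$-exact, where $\nu_{k|k}=\nu_{k|k-1}+N_k$. $\square$

### B. Prediction, update, and smoothing

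Define
$$J_{k|\ell}=\mathbb E[X_k^{-1}\mid Z_{1:\ell}],\qquad \mathcal L_k(S)=\mathbb E\big[e^{-\langle S,X_k^{-1}\rangle/2}\mid Z_{1:K}\big],\quad S\in\mathbb S_+.$$

**Theorem 4.** Under Assumptions 1 and 2, the predicted and filtered laws are inverse Wishart, with
$$V_{k|k}=V_{k|k-1}+Z_k,\qquad V_{k+1|k}=\Psi_k(V_{k|k}).$$
In particular, $J_{k|\ell}=\nu_{k|\ell}V_{k|\ell}^{-1}$ for $\ell\in\{k-1,k\}$. For $k<K$,
$$J_{k|K}=J_{k|k}+D\Psi_k(V_{k|k})^*\big[J_{k+1|K}-J_{k+1|k}\big]. \tag{6}$$
The entire smoothed law of $X_k$ is determined by
$$\mathcal L_k(S)=\left(\frac{\det V_{k|k}}{\det(V_{k|k}+S)}\right)^{\nu_{k|k}/2}\left(\frac{\det(V_{k+1|k}+S')}{\det V_{k+1|k}}\right)^{\nu_{k+1|k}/2}\mathcal L_{k+1}(S'), \tag{7}$$
where $S'=\Psi_k(V_{k|k}+S)-V_{k+1|k}$ and $\mathcal L_K(S)=\det(I+V_{K|K}^{-1}S)^{-\nu_{K|K}/2}$. $\square$

The proof is in Appendix E. For $\Psi_k(V)=\lambda V$, (6) is the mean of the backward sampler of [9]. For the area preserving rule, differentiating (5) gives the gain
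$$D\Psi_{\rm G}(V)^*[B]=\sqrt{\frac{\det V}{\det C}}\left(\mathbb E[M^{\mathsf T}BM]+\frac{\langle B,C\rangle}{2}\Big(V^{-1}-\mathbb E[M^{\mathsf T}C^{-1}M]\Big)\right),$$
where $C=\Psi_{\rm A}(V)$.

## VII. Example

Let the turn angle be Gaussian with variance $\sigma^2>0$, as in the coordinated turn model of [1]. Then $\varrho=e^{-2\sigma^2}$, and Theorem 3 applies.

With the setting $n=\infty$ used in [1], and with the expectations evaluated exactly, the factorized prediction of that paper has
$$\nu'=\frac{\nu}{1+\frac{\nu-3}{3}\big(1-\det V/\det\Psi_{\rm A}(V)\big)}.$$
For $\nu>3$ this depends on the shape of $V$. By Theorem 1(a), no kernel makes that prediction exact.

Suppose next that every scan gives ten detections. In steady state, $\nu=\nu'+9$. Exactness then requires $\nu'\le8$ for the arithmetic rule and $\nu'\le9$ for the harmonic rule. Neither can carry forward more degrees of freedom than one scan supplies.

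The area preserving rule is exact for every $\nu'>1$. For instance,
$$\mathcal{IW}(100,V)\ \longmapsto\ \mathcal{IW}\big(91,\tfrac{88}{97}\Psi_{\rm G}(V)\big)$$
is an exact prediction, and it preserves the area of the mean extent $V/(\nu-3)$.

## VIII. Conclusions and future work

A homogeneous prediction rule can be exact if and only if it is positive real, and its asymptotic cost in degrees of freedom is given by (4). For uncertain planar turns, one scalar factor reduces the cost from more than half of the degrees of freedom to two.

The results concern the extent alone. The exact transitions are determined by the rules and are not the rigid rotations $X\mapsto MXM^{\mathsf T}$. They also depend on the degrees of freedom, and hence on the numbers of detections. Tracking accuracy has not been evaluated here. The best constant in Theorem 1(d) for $d\ge3$, and an exact joint treatment of the kinematic state, remain open.

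## Appendix

Throughout, $a=\nu/2$ and $b=\nu'/2$.

### A. Preliminary results

A finite function $f$ on $\mathbb S_{++}$ is *completely monotone* (CM) if it is the Laplace transform of a positive measure on $\mathbb S_+$. We use the following standard facts; see [11].

- The CM class is closed under products, finite-valued mixtures and pointwise limits. It is also closed under $-\partial_L$ for $L\in\mathbb S_+$, and under composition with linear maps that preserve $\mathbb S_{++}$.
- A nonzero CM function is nonincreasing and log-convex. It extends holomorphically to $\mathbb T$, with $|f(V+iH)|\le f(V)$.
- The function $(\det V)^{-\gamma}$ is CM for $\gamma\ge(d-1)/2$. For $\gamma>(d-1)/2$ its measure is $R_\gamma(dU)=(\det U)^{\gamma-(d+1)/2}dU/\Gamma_d(\gamma)$ on $\mathbb S_{++}$.

We also need the following observation:
$$\text{a concave function }G\text{ on }\mathbb S_{++}\text{ with }G(cV)=G(V)\text{ for all }c>0\text{ is constant.} \tag{8}$$
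Indeed, $G(V+V')\ge(1-s)G(V)+sG(V')$ for $0<s<1$, so $G(V+V')\ge G(V)$. Every matrix in $\mathbb S_{++}$ has a multiple of the form $V+V'$.

**Lemma 1.** Theorem 1(a) holds. Moreover, $\Psi$ is $(\nu,\nu')$-exact if and only if
$$f_Y(V)=(\det V)^{-a}(\det\Psi(V))^{b}e^{-\langle Y,\Psi(V)\rangle} \tag{9}$$
is CM for every $Y\in\mathbb S_+$. In that case, for $X_k\sim\mathcal{IW}(\nu,V)$, $U=X_k^{-1}/2$ and $Y=X_{k+1}^{-1}/2$,
$$\mathbb E[e^{-\langle S,U\rangle}\mid Y]=f_Y(V+S)/f_Y(V). \tag{10}$$

*Proof:* Write the kernel as $P(U,dY)$, and set $\Pi=R_a(dU)P(U,dY)$. Allowing $b=b(V)$, (2) is equivalent to
$$\int_U e^{-\langle V,U\rangle}\,\Pi(dU,dY)=f_Y(V)R_b(dY)\qquad\text{for all }V. \tag{11}$$
Let $g_Y(V)$ be the Lebesgue density of the right side.

Suppose that (11) holds. Disintegrating the probability measure $e^{-\operatorname{tr}U}\Pi$ gives $\Pi=\tilde m_Y(dU)\,dY$. For each $V$, the Laplace transform of $\tilde m_Y$ at $V$ equals $g_Y(V)$ for almost every $Y$. Taking $V=I/n$ shows that, for almost every $Y$, this transform is finite on $\mathbb S_{++}$ and hence continuous.

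Thus $V_n\to V$ implies $\log g_Y(V_n)\to\log g_Y(V)$ for almost every $Y$. These are linear combinations of $1$, $\log\det Y$ and the entries $Y_{ij}$, $i\le j$, which are linearly independent on any set of full measure. So $b$ and $\Psi$ are continuous. Using a countable dense set of $V$, we find that $g_Y$ is CM for almost every $Y$, and by limits for every $Y\in\mathbb S_{++}$.

As $\epsilon\downarrow0$, the convex functions $\log g_{\epsilon I}/(d|\log\epsilon|)$ converge to $(d+1)/2-b$. By (8), $b$ is constant. Hence $f_Y$ is CM for $Y\in\mathbb S_{++}$, and by limits for $Y\in\mathbb S_+$. Equation (11) determines $\Pi$, which gives uniqueness.

Conversely, let $m_Y$ represent $f_Y$. It is measurable in $Y$ by the continuity theorem for Laplace transforms. The measure $\Pi=m_Y(dU)R_b(dY)$ satisfies (11). Its $U$-marginal has transform $(\det V)^{-a}$ and therefore equals $R_a$. Disintegration gives $P$. The conditional law of $U$ given $Y$ is $e^{-\langle V,U\rangle}m_Y(dU)/f_Y(V)$, which proves (10). $\square$

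For $V\in\mathbb S_{++}$ and $H\in\mathbb S$, let $\lambda_j$ be the eigenvalues of $V^{-1}H$, and put $h=(\sum_j\lambda_j^2)^{1/2}$. The holomorphic branch of $\log\det$ on $\mathbb T$ is $\log\det V+\sum_j\log(1+i\lambda_j)$. Therefore
$$|\operatorname{Im}\log\det(V+iH)|<d\pi/2,\qquad |\det(V+iH)|\ge(1+h^2)^{1/2}\det V. \tag{12}$$
For $G$ holomorphic on $\mathbb T$ and real on $\mathbb S_{++}$, define
$$E_G=G(V+iH)-G(V)-iDG(V)[H],\qquad Q_G=-\tfrac12D^2G(V)[H,H].$$
For $\Lambda\ge1$, let $\mathcal C_\Lambda$ be the convex cone of those $G$ that satisfy, for all $V$ and $H$,
$$\operatorname{Re}E_G\ge\frac{Q_G}{\Lambda(1+h^2)}\ge0,\qquad |E_G-Q_G|\le\Lambda hQ_G\ \text{ if }h\le\tfrac12. \tag{13}$$
In particular, $G\in\mathcal C_1$ if for all $V$ and $H$ there is a positive measure $\mu$ of mass $Q_G$ with
$$E_G=\int_{[-h,h]}\frac{\mu(ds)}{1+is}. \tag{14}$$

A *scalar rule* is a holomorphic function on $\mathbb T$ that has positive real part, is real on $\mathbb S_{++}$, and satisfies (1). If $\Psi$ is positive real and $0\ne Y\in\mathbb S_+$, then $\psi_Y=\langle Y,\Psi\rangle$ is a scalar rule.

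For $W\in\mathbb T$, the set $\{c\in\mathbb C:cW\in\mathbb T\}$ is convex. By the identity theorem, (1) holds for all such $c$. Scalar rules and positive real rules therefore extend homogeneously to $\bigcup_{c\ne0}c\mathbb T$.

**Lemma 2.** Every scalar rule satisfies (14). So does $\log\det$, with $\mu(ds)=|s|\,n(s)\,ds$. Here $n(s)$ counts the $\lambda_j>s$ when $s>0$, and the $\lambda_j<s$ when $s<0$.

*Proof:* Let $\psi$ be a scalar rule. The function $u\mapsto\psi(uV+H)$ maps the upper half-plane to itself, and is analytic and real on $\mathbb R\setminus[-h,h]$. It equals $u\psi(V+H/u)$ near infinity. Its Nevanlinna representation is therefore
$$\psi(uV+H)=u\psi(V)+D\psi(V)[H]-\int_{[-h,h]}\frac{\mu(ds)}{u+s},$$
with $\mu\ge0$ of mass $Q_\psi$. Put $u=-i$ and multiply by $i$ to obtain (14). For $\log\det$, use
$$\log(1+i\lambda)-i\lambda=\int_0^\lambda \frac{s\,ds}{1+is}.\qquad\square$$

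It follows that a positive real rule is concave, hence monotone, and satisfies
$$\operatorname{Re}\Psi(V+iH)\succeq\Psi(V). \tag{15}$$

**Lemma 3.** There is a constant $\gamma_0(d,\Lambda)$ with the following property. If $G\in\mathcal C_\Lambda$ and $G(sV)\ge G(V)$ for all $V$ and $s\ge1$, then $f=(\det V)^{-\gamma}e^{-G}$ is CM for every $\gamma\ge\gamma_0(d,\Lambda)$.

*Proof:* Let $n_d=d(d+1)/2$ and $\gamma\ge2n_d+2$. Put $F=\gamma\log\det+G\in\mathcal C_\Lambda$. By (12) and (13), $|f(V+iH)|\le f(V)(1+h^2)^{-\gamma/2}$. Hence
$$m(U)=(2\pi)^{-n_d}\int_{\mathbb S}e^{\langle U,V+iH\rangle}f(V+iH)\,dH$$
is real and continuous. It is independent of $V$ by Cauchy's theorem. Moreover, with $C$ independent of $V$,
$$|m(U)|\le Ce^{B(V)},\qquad B(V)=\langle U,V\rangle-F(V)+\tfrac{d+1}2\log\det V.$$

Suppose that $m(U)\ne0$. Then $B$ is bounded below. The norm $h$ defines a complete Riemannian metric on $\mathbb S_{++}$, so $B+\operatorname{dist}(\cdot,I)$ attains its minimum at some $V$. At that point $|DB(V)[H]|\le h$. The linear form $L(H)=\langle U,H\rangle-DF(V)[H]$ therefore satisfies
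$$|L(H)|\le\big(1+\tfrac12(d+1)\sqrt d\big)h.$$

Since $Q_F\ge\gamma h^2/2$, we can choose linear coordinates $u$ on $\mathbb S$ with $Q_F=|u|^2$, and then $h\le|u|\sqrt{2/\gamma}$. The number $m(U)$ is a positive multiple of
$$\int e^{iL-E_F}\,du. \tag{16}$$
By (13), as $\gamma\to\infty$ the integrand tends to $e^{-|u|^2}$ uniformly on bounded sets, at a rate that depends only on $d$ and $\Lambda$.

If $1+h^2\le|u|$, then $\operatorname{Re}E_F\ge|u|/\Lambda$. Otherwise $\operatorname{Re}E_F\ge(\gamma/2)\log|u|$. For $|u|\ge1$ the integrand is thus bounded in modulus by $e^{-|u|/\Lambda}+|u|^{-n_d-1}$. So (16) tends to $\pi^{n_d/2}$ uniformly in $G$ and $U$. This proves that $m\ge0$ for $\gamma\ge\gamma_0(d,\Lambda)$.

Fourier inversion now gives $f(V)=\int e^{-\langle U,V\rangle}m(U)\,dU$. If $m(U)>0$ for some $U\notin\mathbb S_+$, choose $V\in\mathbb S_{++}$ with $\langle U,V\rangle<0$. Then $f(sV)\to\infty$ as $s\to\infty$, contrary to the hypothesis on $G$. $\square$

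For $d=2$ we use the coordinates
$$V=\begin{pmatrix}t+z_1&z_2\\z_2&t-z_1\end{pmatrix}=(t,z),\qquad \Delta=\det V=t^2-z\cdot z,\qquad\delta=\Delta^{1/2},$$
and the Euclidean pairing $p\cdot V$ on $\mathbb R^3$. The cone $\mathbb S_+=\{t\ge|z|\}$ is self-dual.

By (12), $\delta$ is a scalar rule. It is continuous on the closure of $\mathbb T$. For real $\xi$, the value $\delta(i\xi)$ is $|\Delta(\xi)|^{1/2}$ if $\Delta(\xi)<0$, and $\pm i|\Delta(\xi)|^{1/2}$ if $\pm\xi\in\mathbb S_+$.

**Lemma 4.** If $d=2$ and $\psi$ is a scalar rule, then $\Delta^{-\gamma}e^{-\psi}$ is CM for every $\gamma\ge1$.

*Proof:* For $\gamma>1$, the function is a positive multiple of $\int_0^\infty s^{2\gamma-3}\Delta^{-1}e^{-\psi-s\delta}ds$. It therefore suffices to treat $\gamma=1$.

*Step 1: regularization.* The scalar rules $\psi(t+\epsilon\delta,(1-\epsilon)z)$ converge to $\psi$ as $\epsilon\downarrow0$. For nonzero $(t,z)$ in the closure of $\mathbb T$, the argument lies in $\mathbb T$ unless $(t,z)\in\pm i\mathbb S_+$, in which case it lies in $\pm i\mathbb S_{++}$. We may thus assume that $\psi$ is continuous on the closure of $\mathbb T$, with
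$$\operatorname{Re}\psi(i\xi)>0\ \text{ if }\Delta(\xi)<0,\qquad\psi(\pm i\xi)=\pm i\psi(\xi)\ \text{ if }\xi\in\mathbb S_+. \tag{17}$$

*Step 2: support.* For $1/2<\beta\le1$, let $f_\beta=\Delta^{-\beta}e^{-\psi}$. By Lemma 2, $|f_\beta(V+i\xi)|\le f_\beta(V)$. Define a real distribution $m_\beta$, independent of $V\in\mathbb S_{++}$, by
$$m_\beta(\varphi)=(2\pi)^{-3}\int f_\beta(V+i\xi)\int\varphi(p)e^{p\cdot(V+i\xi)}dp\,d\xi. \tag{18}$$
Then $m_\beta\to m_1$ as $\beta\uparrow1$. Replacing $V$ by $sV$, $s\ge1$, bounds (18) by
$$Cs^4\exp\Big(s\max_{p\in\operatorname{supp}\varphi}\big(p\cdot V-\psi(V)\big)\Big).$$
Letting $s\to\infty$ shows that $m_\beta$ is supported in the convex set
$$\Omega=\{p:\ p\cdot V\ge\psi(V)\text{ for all }V\in\mathbb S_+\}\subset\mathbb S_+.$$

*Step 3: the interior of $\Omega$.* Let $\beta<1$. We have $|f_\beta(sI+i\xi)|\le|\Delta(\xi)|^{-\beta}$, and this bound is homogeneous and locally integrable. Letting $s\downarrow0$ shows that $m_\beta$ is the inverse Fourier transform of $f_\beta(i\xi)$.

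For $p$ in the interior of $\Omega$, put $w(\xi)=\psi(i\xi)-ip\cdot\xi$. By (17), $w$ has nonnegative real part and no zero on the unit sphere. Insert a factor $e^{-s|\xi|}$, integrate radially as in the Herglotz–Petrovsky formula [16], and let $s\downarrow0$. This gives
$$m_\beta(p)=\frac{\Gamma(3-2\beta)}{(2\pi)^3}\int_{|\xi|=1}\operatorname{Re}\big[\delta(i\xi)^{-2\beta}w(\xi)^{2\beta-3}\big]\,d\xi. \tag{19}$$
Where $\Delta(\xi)>0$, the bracket has argument $\pm(3\pi/2-2\pi\beta)$. Where $\Delta(\xi)<0$, its argument is at most $(3-2\beta)\pi/2$ in modulus. The integral in (19) is therefore at least
$$\sin(2\pi(1-\beta))\,I_+-\sin(\pi(1-\beta))\,I_-,\qquad I_\pm=\int_{|\xi|=1,\ \pm\Delta>0}|\Delta|^{-\beta}|w|^{2\beta-3}d\xi.$$
On the sphere, $\Delta$ vanishes to first order along two circles, and $|w|$ is continuous and positive. Hence $(1-\beta)I_+$ and $(1-\beta)I_-$ have the same limit $I_0>0$ as $\beta\uparrow1$, locally uniformly in $p$. The lower bound tends to $\pi I_0$. Thus $m_1\ge0$ in the interior of $\Omega$.

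*Step 4: the boundary of $\Omega$.* In terms of the eigenvalues of $\xi$,
$$\int\frac{|f_1(I+i\xi)|^2}{(1+|\xi|)^{1/2}}d\xi\le C\iint\frac{|\lambda_1-\lambda_2|^{1/2}}{(1+\lambda_1^2)(1+\lambda_2^2)}d\lambda_1d\lambda_2<\infty.$$
So $m_1$ lies locally in the Sobolev space $H^{-1/4}$.

Choose smooth cutoffs $0\le\chi_n\le1$ that equal one near $\partial\Omega$, are supported within $1/n$ of it, and have gradients $O(n)$. Let $\varphi\ge0$ be a test function. Since $\Omega$ is convex, $\chi_n\varphi$ has $L^2$ norm $O(n^{-1/2})$ and $H^1$ norm $O(n^{1/2})$. By interpolation, its $H^{1/4}$ norm is $O(n^{-1/4})$. Steps 2 and 3 now give
$$m_1(\varphi)=\lim_n m_1((1-\chi_n)\varphi)\ge0.$$
So $m_1$ is a positive measure on $\mathbb S_+$, and its Laplace transform is $f_1$. $\square$

### B. Proof of Theorem 1

Part (a) is contained in Lemma 1.

*Necessity in (b) and (c).* Let $\Psi$ be exact. Each $f_Y$ extends holomorphically to $\mathbb T$. Off the zeros of $f_0$, put $\phi_Y=f_Y/f_0$. By the identity theorem, $\phi_Y^nf_0=f_{nY}$. Hence
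$$|\phi_Y(V+iH)|^n\,|f_0(V+iH)|\le f_0(V)e^{-n\langle Y,\Psi(V)\rangle}.$$
Letting $n\to\infty$ gives $|\phi_Y(V+iH)|\le e^{-\langle Y,\Psi(V)\rangle}\le 1$. By Riemann's extension theorem, $\phi_Y$ is holomorphic on $\mathbb T$. It has no zeros, because $\phi_Y=\phi_{Y/n}^n$ would give any zero infinite order.

The function $-\log\phi_Y$ extends $\langle Y,\Psi\rangle$, and is linear in $Y$ by the identity theorem. This extends $\Psi$ holomorphically, and the bound on $\phi_Y$ gives (15). So $\Psi$ is positive real. Finally, $|f_0(V+iH)|\le f_0(V)$ gives $a\ge\kappa b$.

*Bounds on $\kappa$.* Taking $H=V$ gives $\kappa\ge1$. For the upper bound, apply congruences so that $V=\Psi(V)=I$. Write the eigenvalues of $H$ as $\tan\alpha_j$, with $-\pi/2<\alpha_1\le\dots\le\alpha_d<\pi/2$. Put $W=e^{i(\alpha_1+\alpha_d)}(I+iH)^{-1}$. The eigenvalues of $\operatorname{Re}W$ are
$$\cos\alpha_j\cos(\alpha_1+\alpha_d-\alpha_j)\ge\cos\alpha_1\cos\alpha_d.$$
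Inversion preserves $\mathbb T$, so $\tilde\Psi(W)=\Psi(W^{-1})^{-1}$ is a positive real rule. By (12), (15) and monotonicity, $|\det\tilde\Psi(W)|\ge(\cos\alpha_1\cos\alpha_d)^d$. Therefore
$$|\det\Psi(I+iH)|\le(\cos\alpha_1\cos\alpha_d)^{-d}\le|\det(I+iH)|^d,$$
and $\kappa\le d$.

*Sufficiency in (b) and (c).* Let $G=(\kappa+\varepsilon)\log\det-\log\det\Psi$. By (4) and (12),
$$\operatorname{Re}E_G\ge\frac\varepsilon2\log(1+h^2)\ge\frac{\varepsilon h^2}{2(1+h^2)}.$$
Scaling $H$ to zero gives $Q_G\ge\varepsilon h^2/2$.

Also $|\operatorname{Im}G|\le C/2$, where $C=(d+1+\varepsilon)d\pi$. The function $\zeta\mapsto G(V+\zeta H)$ is holomorphic for $|\zeta|<1/h$. Its $n$th Taylor coefficient is therefore at most $Ch^n$ in modulus, for $n\ge1$. Hence $Q_G\le Ch^2$, and $|E_G-Q_G|\le2Ch^3$ for $h\le1/2$. Thus $G\in\mathcal C_\Lambda$ with $\Lambda=4C/\varepsilon$.

Now
$$f_Y=(\det V)^{-(a-(\kappa+\varepsilon)b)}e^{-(bG+\psi_Y)}.$$
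The function $bG+\psi_Y$ belongs to $\mathcal C_\Lambda$ and increases along rays. Lemmas 3 and 1 give exactness, with $c(d,\varepsilon)=2\gamma_0(d,\Lambda)$.

*Part (d).* If $\kappa=1$, then $G=\log\det-\log\det\Psi$ has $\operatorname{Re}E_G\ge0$, and hence $Q_G\ge0$. It is constant by (8). Conversely, if $G$ is constant on $\mathbb S_{++}$, it is constant on $\mathbb T$, and $\kappa=1$.

In that case $f_Y$ is a constant multiple of $(\det V)^{-(a-b)}e^{-\psi_Y}$. Apply Lemma 3 with $c_d=2\gamma_0(d,1)$, or Lemma 4 when $d=2$. $\square$

### C. Proof of Theorem 2

The linear rule $\Psi_{\rm A}$ is positive real. Fix $V$ and $H$. Let $n(s)$ and $n'(s)$ be the counting functions of Lemma 2 for the pairs $(V,H)$ and $(\Psi_{\rm A}(V),\Psi_{\rm A}(H))$.

For $s>0$, the positive part $(H-sV)_+$ has rank $n(s)$, so its image under $\Psi_{\rm A}$ has rank at most $rn(s)$. This image dominates $\Psi_{\rm A}(H)-s\Psi_{\rm A}(V)$. Hence $n'(s)\le rn(s)$. Replacing $H$ by $-H$ gives the same inequality for $s<0$.

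Thus $G=r\log\det-\log\det\Psi_{\rm A}$ satisfies (14), with
$$\mu(ds)=|s|\big(rn(s)-n'(s)\big)ds.$$
This gives $\kappa\le r$. Taking $H=suu^{\mathsf T}$, with a maximizing $u$ and $s\to\infty$, gives $\kappa\ge r$.

Finally, $f_Y=(\det V)^{-(a-rb)}e^{-(bG+\psi_Y)}$ is CM by Lemma 3 when $a-rb\ge\gamma_0(d,1)$. $\square$

### D. Proof of Theorem 3

Rotating $V$ through $\theta$ rotates $z$ through $2\theta$. After a fixed rotation of the output, $\Psi_{\rm A}(t,z)=(t,\varrho z)$. Put $q=\det\Psi_{\rm A}=t^2-\varrho^2z\cdot z$. Since $V^{-1}=(t,-z)/\Delta$,
$$\Psi_{\rm H}=(\Delta/q)\Psi_{\rm A},\qquad\Psi_{\rm G}=(\Delta/q)^{1/2}\Psi_{\rm A}.$$
Let $V_\pm$ be the rotations of $V$ through $\pm\frac12\arccos\varrho$. Then $\Psi_{\rm A}$ and $\Psi_{\rm H}$ are the arithmetic and harmonic means of $V_+$ and $V_-$, so both are positive real.

For $0\ne Y\in\mathbb S_+$, put $\ell_{\rm A}=\langle Y,\Psi_{\rm A}\rangle$ and $\ell_{\rm H}=\langle Y,\Psi_{\rm H}\rangle$. Since $\langle Y,\Psi_{\rm G}\rangle=\ell_{\rm A}^{1/2}\ell_{\rm H}^{1/2}$, the rule $\Psi_{\rm G}$ is also positive real.

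#### 1) Arithmetic rule

The factor $e^{-\ell_{\rm A}}$ is CM, so exactness is equivalent to $f_0=q^b\Delta^{-a}$ being CM. Theorem 2 applies with $r=2$, so we may assume that $\gamma=a-b>0$. Define $g_n$ and $\mu_n$ by
$$(1-\varrho^2w)^b(1-w)^{-a}=\sum_ng_nw^n,\qquad\mu_n=\frac{(n!)^2g_n}{(\gamma)_n(\gamma+\frac12)_n}. \tag{20}$$
Then $f_0=t^{-2\gamma}\sum_ng_n(|z|/t)^{2n}$.

*Necessity.* Suppose that a measure $m$ on $\{(\tau,u):|u|\le\tau\}$ represents $f_0$. It is invariant under rotations of $u$, and its $\tau$-marginal is $\tau^{2\gamma-1}d\tau/\Gamma(2\gamma)$. Expanding in $z$ at $t=1$ gives
$$4^n(n!)^2g_n=\int|u|^{2n}e^{-\tau}dm\le(2\gamma)_{2n}=4^n(\gamma)_n(\gamma+\tfrac12)_n.$$
So $\mu_n\le1$. On the other hand, the singularity of (20) at $w=1$ gives $g_n\sim(1-\varrho^2)^bn^{a-1}/\Gamma(a)$. Hence $\mu_n\sim Cn^{2b+1/2-a}$ with $C>0$, and $a\ge2b+\frac12$.

*Sufficiency.* Let $a\ge2b+\frac12$. Since $b>\frac12$, we have $\gamma\ge b+\frac12>1$. It suffices to show that $\mu_n=\mathbb E\eta^n$ for a random variable $\eta\in[0,1]$. Indeed, take the above $\tau$-marginal and, independently, let $u/\tau$ have length $\sqrt\eta$ and uniform direction. The same expansion shows that this measure represents $f_0$.

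Expand the left side of (20) as $(1-w)^{-\gamma}\big(1+(1-\varrho^2)w/(1-w)\big)^b$. This gives
$$g_n=\frac{(\gamma)_n}{n!}\sum_{j=0}^n\binom nj\binom bj\frac{j!}{(\gamma)_j}(1-\varrho^2)^j. \tag{21}$$
Let $B\sim\operatorname{Beta}(1,\gamma-1)$, so that $\mathbb EB^j=j!/(\gamma)_j$. Comparing (21) with its case $\gamma=1$ gives
$$\mu_n=\frac{n!}{(\gamma+\frac12)_n}\,\mathbb E\,A_n\big(1-(1-\varrho^2)B\big), \tag{22}$$
where $A_n(x)$ is the $n$th Taylor coefficient of $(1-xw)^b(1-w)^{-b-1}$.

Say that a function has *order* $\alpha$ if it equals $\mathbb E(1-\eta w)^{-\alpha}$ for some random $\eta\in[0,1]$. Orders add under multiplication, by the classical identity
$$(1-xw)^{-\alpha}(1-yw)^{-\alpha'}=\mathbb E\big(1-(Tx+(1-T)y)w\big)^{-\alpha-\alpha'},\qquad T\sim\operatorname{Beta}(\alpha,\alpha').$$
Let $0<x<1$ and $\beta=b-\lfloor b\rfloor$, and factor
$$\frac{(1-xw)^b}{(1-w)^{b+1}}=\Big(x+\frac{1-x}{1-w}\Big)^{\lfloor b\rfloor}\cdot\frac{(1-xw)^\beta}{1-w}\cdot(1-w)^{-\beta}.$$
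The outer factors have orders $\lfloor b\rfloor$ and $\beta$. The middle factor has order one. This is clear for $\beta=0$. For $\beta>0$, its $n$th coefficient is
$$\sum_{j\le n}\binom\beta j(-x)^j=(1-x)^\beta+\frac{\sin\pi\beta}\pi\int_0^1\frac{(xs)^{n+1}}{1-xs}\,s^{-\beta-1}(1-s)^\beta ds,$$
which is the $n$th moment of a probability measure on $[0,1]$.

The product thus has order $b+1$, so $n!A_n(x)/(b+1)_n$ is a moment sequence on $[0,1]$. So is $(b+1)_n/(\gamma+\frac12)_n$, because $\gamma+\frac12\ge b+1$. Such sequences are closed under mixtures and products, and (22) completes the proof.

#### 2) Harmonic rule

With $\alpha=a-2b$, we have $f_Y=\Delta^{-\alpha}q^{-b}e^{-\ell_{\rm H}}$. If $\alpha<0$, then $f_0(uu^{\mathsf T}+sI)\to0$ as $s\downarrow0$, for $u\ne0$. This is impossible for a positive nonincreasing function of $s$.

Now let $\alpha\ge0$ and $b\ge5/2$. By taking limits, it suffices to consider $Y\neq0$. For $y\in\mathbb R^2$,
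$$\int_{\mathbb R^2}e^{-\frac12(y+x)^{\mathsf T}V_+(y+x)-\frac12(y-x)^{\mathsf T}V_-(y-x)}dx=\pi q^{-1/2}e^{-y^{\mathsf T}\Psi_{\rm H}(V)y}.$$
The left side is CM. Writing $sY$ as a sum of two matrices $yy^{\mathsf T}$ shows that $q^{-1}e^{-s\ell_{\rm H}}$ is CM for every $s\ge0$.

If $\alpha=0$ or $\alpha\ge\frac12$, multiply by the CM function $\Delta^{-\alpha}q^{1-b}$. If $0<\alpha<\frac12$, use $\Delta=q\ell_{\rm H}/\ell_{\rm A}$ to write
$$f_Y=\big(q^{-1}\ell_{\rm H}^{-\alpha}e^{-\ell_{\rm H}}\big)\cdot\ell_{\rm A}^{\alpha-1}\cdot\big(\ell_{\rm A}\,q^{1-b-\alpha}\big).$$
The first two factors are CM by the gamma integral. The third is a positive multiple of $-\partial_{\operatorname{adj}Y}(\det W)^{2-b-\alpha}$, evaluated at $W=\Psi_{\rm A}(V)$. It is CM because $b+\alpha-2\ge\frac12$.

#### 3) Area preserving rule

Sufficiency follows from Theorem 1(d). For necessity, put $\gamma=a-b$. Theorem 1(c) excludes $\gamma<0$. Suppose that the rule is exact with $0\le\gamma<1$.

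Choose $Y\in\mathbb S_{++}$ so that $\ell_{\rm A}=t-\lambda z_1$, with $0<\lambda<\varrho$. Let $m\ge0$ represent $f=f_Y$. As in Step 3 of Lemma 4, $m$ is the inverse Fourier transform of the boundary function $f(i\xi)$, which exists almost everywhere and is bounded by $|\Delta(\xi)|^{-\gamma}$. For $\xi=s(1,\zeta)$ with $s\ne0$ and $|\zeta|>1/\varrho$,
$$f(i\xi)=|\Delta(\xi)|^{-\gamma}e^{-is\vartheta(\zeta)},$$
where
$$\vartheta(\zeta)=(1-\lambda\zeta_1)g(|\zeta|),\qquad g(x)=\sqrt{\frac{x^2-1}{\varrho^2x^2-1}}.$$

At $\zeta=(x,0)$, the Hessian of $\vartheta$ is diagonal, with entries
$$(1-\lambda x)g''(x)-2\lambda g'(x)\qquad\text{and}\qquad(1-\lambda x)g'(x)/x.$$
Since $g'<0$, both are positive for $x$ slightly larger than $1/\lambda$. Choose an open disc $\mathcal D\subset\{|\zeta|>1/\varrho\}$ on which the Hessian is positive definite. Let $\vartheta^*$ be the Legendre transform of $\vartheta|_{\mathcal D}$, defined on $\nabla\vartheta(\mathcal D)$.

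Write $p=(p_0,p')$ and $\phi(p)=p_0+\vartheta^*(p')$. Take nonnegative test functions $\varphi_0$ on $\mathbb R$ and $\varphi_1$ on $\nabla\vartheta(\mathcal D)$, with $\varphi_0(0)>0$ and $\varphi_1\not\equiv0$. Then
$$F(\omega)=\int e^{-i\omega\phi(p)}\varphi_0(\phi(p))\varphi_1(p')\,m(dp)$$
is the Fourier transform of a finite positive measure on the line. Consequently,
$$\operatorname{Re}\int_0^\infty F(\omega)e^{-w\omega}d\omega\ge0\qquad\text{if }\operatorname{Re}w>0. \tag{23}$$

Fourier inversion and the substitution $p_0\mapsto\phi$ give $F(\omega)=(2\pi)^{-3}\int\hat\varphi_0(\omega-s)A(s)\,ds$. Here $A$ is locally integrable, $A(-s)=\overline{A(s)}$, and
$$A(s)=s^2\int f(is,is\zeta)\int\varphi_1(p')e^{is(p'\cdot\zeta-\vartheta^*(p'))}dp'\,d\zeta.$$
The inner phase is stationary only for $\zeta$ in the compact set $\nabla\vartheta^*(\operatorname{supp}\varphi_1)\subset\mathcal D$. Outside a neighbourhood of this set, integration by parts bounds the inner integral by $C_N(s(1+|\zeta|))^{-N}$, for $s\ge1$ and every $N$. We may therefore insert a cutoff in $\zeta$ that is supported in $\mathcal D$ and equals one near this set.

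Now integrate first in $\zeta$. The phase $p'\cdot\zeta-\vartheta(\zeta)-\vartheta^*(p')$ has a single critical point, with value zero and negative definite Hessian. Stationary phase in two variables [17, Thm. 7.7.5] contributes a positive multiple of $e^{-i\pi/2}/s$, uniformly in $p'$. Hence $A(s)\sim-iCs^{1-2\gamma}$ as $s\to\infty$, and so
$$F(\omega)\sim-iC'\omega^{1-2\gamma}\quad(\omega\to\infty),\qquad C,C'>0.$$
Take $w=\epsilon e^{i\pi/4}$ and let $\epsilon\downarrow0$. Since $\gamma<1$, the integral in (23) is asymptotic to $-iC'\Gamma(2-2\gamma)w^{2\gamma-2}$. The real part of this expression is
$$-C'\,\Gamma(2-2\gamma)\,\epsilon^{2\gamma-2}\sin\frac{\pi(1-\gamma)}2<0,$$
which contradicts (23). Hence $\gamma\ge1$. $\square$

### E. Proof of Theorem 4

The forward recursion follows by induction from conjugacy and (2). Given $X_{k+1}$ and $Z_{1:k}$, the extent $X_k$ is independent of $Z_{k+1:K}$. Thus (10), with $V=V_{k|k}$, also holds conditionally on $Z_{1:K}$. Averaging it over the smoothed law of $Y$ gives (7), where $S'\succeq0$ because $\Psi_k$ is monotone.

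Differentiating (10) at $S=0$ gives
$$\mathbb E[U\mid Y,Z_{1:K}]=aV^{-1}+D\Psi_k(V)^*\big[Y-b\,\Psi_k(V)^{-1}\big].$$
This is affine in $Y$, so the smoothed means are finite by backward induction. Averaging and multiplying by two gives (6). $\square$
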